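# Worst-Case Privacy for Free: When Is an Empirical Budget a Real One?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset condensation has been proposed as a substitute for differentially private data generation, because it appears more accurate at the same *empirical* budget $\hat\epsilon$. That budget is measured by membership inference on random halves of one dataset. The budget $\epsilon$ of differential privacy (DP) covers every record of every dataset. We ask how much accuracy this difference can buy, and prove that against optimal attacks it buys essentially none.

For every algorithm $A$ we construct one mechanism that is $(\hat\epsilon+\gamma,\delta)$-DP on all inputs. It reproduces the output distribution of $A$ on every dataset where $A$ has empirical budget $\hat\epsilon$, up to an audit error polynomially small in $\delta/n$. It uses only the records of the audit and a further $\gamma$ fraction, for any $\gamma>0$. Earlier general conversions to DP either lose a polynomial factor in sample size or assume privacy for all pairs in a given family of datasets.

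We also show that the budget is asymptotically optimal for both small and large $\hat\epsilon$, and that the trade-off between audit error and extra records is optimal up to a constant in the exponent. The mechanism is not computationally efficient.

## 1. Introduction

Models and synthetic datasets can reveal which records were used to produce them (Shokri et al., 2017). Differential privacy (Dwork et al., 2006) prevents this even for adversarially chosen datasets. It is often suspected that much of the accuracy lost to DP pays for protecting datasets that never occur.

Dong et al. (2022) turned this suspicion into a quantitative comparison. They condensed a random half of a dataset, ran a membership inference attack (MIA), and derived an empirical budget $\hat\epsilon$ from the ratio of its true and false positive rates. They then placed $\hat\epsilon$ beside the budgets $\epsilon$ of DP data generators. Dataset condensation (DC) gave much higher accuracy, which they attributed to the excessive strength of the DP adversary.

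Carlini, Feldman and Nasr (2022) objected. A particular attack need not be optimal, and an average over one dataset says nothing about other datasets. Indeed, they found neighboring datasets on which the condenser is distinguished perfectly.

This shows that the condenser is not DP, but it leaves the underlying question open. Suppose that an algorithm really does resist all attacks on the data at hand. Can it be more useful than every DP algorithm with the same budget? An equivalence that changes the sample size or the budget by large factors cannot decide this, since accuracy depends strongly on both.

We prove an equivalence that preserves both. **The empirical budget of an algorithm is, up to arbitrarily small slack, the DP budget of another algorithm with the same outputs.** Nothing is assumed about the feature extractor, the learner, the data distribution, or the behavior of the algorithm on other data.

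We make three contributions:

- We convert any algorithm into a worst-case DP mechanism that imitates it on every dataset where it passes the audit (Theorem 4.6). For the half-split audit the resulting budget is $\hat\epsilon+\gamma$ (Corollary 4.7).
- We deduce that average-case Rényi bounds yield worst-case DP. We also deduce that random DP yields DP with $(1+\gamma)n$ records and about twice the budget (Corollaries 4.8 and 4.9).
- We prove lower bounds on the budget, the audit error and the adversary's knowledge (Section 5).

## 2. Background and Related Work

### 2.1 Dataset Condensation

A condenser maps $n$ records to a small synthetic set on which models can be trained cheaply (Wang et al., 2018; Zhao & Bilen, 2021). Dong et al. (2022) bound the leakage of distribution matching with linear extractors, assuming that the trained model follows a Gibbs distribution. Carlini, Feldman and Nasr (2022) observe that this assumption already supplies DP.

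We treat the condenser as an arbitrary randomized algorithm. Preserving its output distribution preserves the size of the synthetic set and the accuracy of every model trained on it.

### 2.2 Membership Privacy

**Audits.** The likelihood ratio attack (LiRA) of Carlini et al. (2022) trains shadow models on random halves of a fixed pool. Dong et al. use this protocol. Successful attacks give lower bounds on the DP budget of the audited algorithm (Nasr et al., 2021).

**Attacks as lower bounds.** Fingerprinting arguments construct attacks for particular tasks and deduce DP lower bounds (Bun et al., 2014; Dwork et al., 2015). Our theorem gives a converse for all tasks. Haghifam et al. (2025) study how much reference data an attack needs. Izzo et al. (2022) take resistance to MIA as a privacy definition.

### 2.3 From Weaker Guarantees to DP

Random DP (Hall et al., 2013) requires privacy only for most randomly drawn neighbors. Bun et al. (2023) relate several stability notions to DP with polynomial sample overhead. Blanc et al. (2025) obtain polynomial overhead for every privacy measure satisfying four axioms. One axiom is strong composition, and they note that average-case notions such as random DP compose only linearly.

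The closest result is the extension theorem of Borgs et al. (2018). If a mechanism satisfies pure $\epsilon$-group privacy for *all* pairs in a family of datasets, it extends to a $2\epsilon$-DP mechanism. An audit does not supply this hypothesis. It has an error term, it averages over records, and it says nothing about distant datasets.

We borrow the idea of a normalized Lipschitz envelope from Borgs et al., and the distance test from Dwork & Lei (2009). Examining only subsets of the input is an idea used in privacy wrappers (Kohli & Laskowski, 2023; Linder et al., 2025). Two of our lower bounds end with a packing argument (Hardt & Talwar, 2010).

## 3. Problem Statement

Let $A$ be a randomized algorithm on $n$ records, and let $U$ be a *pool* of $\ell>n$ records. The audit draws a uniform $n$-subset $T\subset U$ and releases $y\sim A(T)$. The *half-split* audit has $\ell=2n$.

**Adversary Goal.** Given a target $x\in U$, the adversary guesses whether $x\in T$. Its true positive rate (TPR) is measured on a uniform member. Its false positive rate (FPR) is measured on a uniform non-member.

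**Adversary Knowledge.** The adversary knows $A$, $U$ and $y$. It is not told the membership of any record.

**Adversary Capacity.** Its computation is unrestricted.

For budgets $\hat\epsilon_+\in[0,\infty)$ and $\hat\epsilon_-\in[0,\infty]$, the *audit error* is

$$
\hat\delta(U)=\max_{\text{attacks}}\big(\mathrm{TPR}-e^{\hat\epsilon_+}\mathrm{FPR}\big)+\max_{\text{attacks}}\big(\mathrm{FPR}-e^{\hat\epsilon_-}\mathrm{TPR}\big).
$$

The second term is omitted if $\hat\epsilon_-=\infty$. *Budget* $\hat\epsilon$ means $\hat\epsilon_+=\hat\epsilon_-=\hat\epsilon$. *One-sided budget* $\hat\epsilon$ means $\hat\epsilon_+=\hat\epsilon$ and $\hat\epsilon_-=\infty$.

For a larger dataset $D$, let $\hat\delta(D)$ be the average of $\hat\delta(U)$ over its $\ell$-subsets. For a distribution $P$, let $\hat\delta(P)=\mathbb E_{U\sim P^\ell}\hat\delta(U)$.

We seek one DP mechanism, chosen without knowledge of $D$ or $P$, that imitates $A$ wherever the audit error is small.

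## 4. Theoretical Analysis

**Overview.** Section 4.1 fixes the parameters. Section 4.2 shows that an audit of single random targets also controls the deletion of several records, even if they are chosen after seeing the output. Section 4.3 uses this to build the mechanism. Proofs are in the appendices.

### 4.1 Assumptions & Notations

**Assumption 4.1.** The record space and the output space are countable.

No bound depends on their sizes. Datasets are finite multisets, and copies of a record count separately when sampling. An algorithm that reads a list receives its records in random order.

Let $d(D,D')=|D\setminus D'|+|D'\setminus D|$. A mechanism $M$ is $(\epsilon,\delta)$-DP if

$$\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$$

for all events $E$ whenever $d(D,D')=1$. Mechanisms may output a failure symbol $\bot$. We write $\mathrm{TV}$ for total variation distance.

Let $g_V$ be the output distribution of $A$ on a uniform $n$-subset of $V$. Let $g_V^x$ be this distribution conditioned on $x$ being selected. For $|V|>n$,

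$$
g_V=\frac n{|V|}\,g_V^x+\Big(1-\frac n{|V|}\Big)g_{V-x}.\tag{1}
$$

Fix a slack $\lambda>0$, a sampling rate $p\in(0,1)$ and $\delta\in(0,1/6]$. Define

$$
a=1-p+pe^{-\hat\epsilon_--\lambda},\qquad b=1-p+pe^{\hat\epsilon_++\lambda},\qquad \epsilon_0=\ln\frac ba,
$$

$$
r=2\Big\lceil\frac{\ln(1/\delta)}{\lambda}\Big\rceil+2,\qquad k=\Big\lceil\Big(2+\frac{\epsilon_0}{\lambda}\Big)r\Big\rceil .
$$

**Assumption 4.2.** The dataset size $N$ at which accuracy is measured satisfies $N-k\ge\max(\ell,n/p)$.

A uniform $\ell$-subset of $N$ records misses $t$ specified records with probability $\pi_t=\binom{N-\ell}{t}/\binom Nt$. Standard binomial estimates give

$$
\pi_k\ge\Big(\frac{N-\ell}{eN}\Big)^k.\tag{2}
$$

### 4.2 Analysis of Audited Data

**Definition 4.3.** Let $|D|=N$. An output $y$ is *regular at $D$* if

$$
a\,g_{V-x}(y)\le g_V(y)\le b\,g_{V-x}(y)\tag{3}
$$

for all $x\in V\subseteq D$ with $|V|>N-k$. Let $\beta(D)$ be the $g_D$-probability of the outputs that are not regular.

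**Proposition 4.4 (From random targets to chosen deletions).** *For every $D$ of size $N$,*

$$
\beta(D)\le\frac{N\,b^k}{(1-e^{-\lambda})\,\pi_k}\,\hat\delta(D).
$$

The proof is in Appendix A. A union bound over deletion sets would cost about $N^k$. Instead, we select one violated constraint for each output, and the random pool omits the corresponding records with probability at least $\pi_k$. If $N-\ell$ is a constant fraction of $N$, this costs only $e^{O(k)}$.

### 4.3 Privacy Bound

**Proposition 4.5 (Extension to all datasets).** *There is an $(\epsilon_0+3\lambda,\delta)$-DP mechanism $M$ such that, for every $D$ of size $N$,*

$$
\mathrm{TV}(M(D),g_D)\le\delta+2(1-p)^{-k}\beta(D).
$$

The proof is in Appendix B. Two nearby datasets with small $\beta$ have comparable output distributions, because both can be compared with their intersection. The mechanism samples from a weighted envelope of these distributions. Distant datasets need not be comparable, so the envelope is cut off at radius $k$. The mechanism answers only within the smaller radius $r$ of a dataset with small $\beta$, where the cutoff has negligible effect.

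Combining the two propositions gives the main result.

**Theorem 4.6.** *Under Assumptions 4.1 and 4.2, for every algorithm $A$ there is a mechanism $M$ that is $(\epsilon,\delta)$-DP on all datasets, with*

$$
\epsilon=\ln\frac{1-p+pe^{\hat\epsilon_++\lambda}}{1-p+pe^{-\hat\epsilon_--\lambda}}+3\lambda,
$$

*such that every dataset $D$ of size $N$ satisfies*

$$
\mathrm{TV}(M(D),g_D)\le\delta+\Lambda\,\hat\delta(D),\qquad
\Lambda=\frac{2N}{(1-e^{-\lambda})\,\pi_k}\Big(\frac b{1-p}\Big)^k .
$$

*Averaging over $D\sim P^N$ gives $\mathrm{TV}(M(P^N),A(P^n))\le\delta+\Lambda\hat\delta(P)$ for every distribution $P$.*

**Connection to the empirical budget.** At $p=1/2$ the formula simplifies, since $(1+e^u)/(1+e^{-u})=e^u$.

**Corollary 4.7 (Half-split audit).** *For every $\hat\epsilon\ge0$ and $\gamma\in(0,1]$ there is $C=C(\hat\epsilon,\gamma)$ such that the following holds for $\delta\le1/6$ and $n\ge C\ln(1/\delta)$. For every algorithm $A$ there is an $(\hat\epsilon+\gamma,\delta)$-DP mechanism $M$ with*

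$$
\mathrm{TV}(M(D),g_D)\le\delta+n\,\delta^{-C}\,\hat\delta(D)
$$

*for all $D$ of size $\lceil(2+\gamma)n\rceil$. Here $\hat\delta$ is the half-split audit error at budget $\hat\epsilon$. For one-sided budget $\hat\epsilon$, the same holds with DP budget $\ln(1+e^{\hat\epsilon})+\gamma$.*

Dong et al. bound a KL divergence and propose Rényi DP (Mironov, 2017) as a goal. A Rényi bound of sufficiently high order is enough, even if it holds only on average under the true distribution.

**Corollary 4.8 (Average-case Rényi bounds).** *Let $\alpha\ge161$, $\rho\ge0$, $\delta\le1/6$ and $n\ge8\ln(1/\delta)+16$. For every $A$ there is an $(\epsilon,\delta)$-DP mechanism $M$, with*

$$\epsilon=O\Big(1+\rho+\frac{\ln(n/\delta)}\alpha\Big),$$

*that has the following property for every $P$. Suppose that, for $U\sim P^{2n}$, the member and non-member distributions of $(U,x,y)$ have order-$\alpha$ Rényi divergence at most $\rho$ in both directions. Then $\mathrm{TV}(M(P^{3n}),A(P^n))\le2\delta$.*

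For the next statement, let $R\sim P^{n-1}$ and $x,x'\sim P$ be independent, and put

$$
\bar\delta(P)=\mathbb E\sum_y\big(\Pr[A(R+x)=y]-e^{\hat\epsilon}\Pr[A(R+x')=y]\big)_+ .
$$

If the $(\hat\epsilon,\delta_1)$-DP inequality holds for all but a $\delta_2$ fraction of these random pairs, as in random DP, then $\bar\delta(P)\le\delta_1+\delta_2$.

**Corollary 4.9 (Random DP).** *For every $\hat\epsilon\ge0$ and $\gamma\in(0,1]$ there is $C$ such that the following holds for $\delta\le1/6$ and $n\ge C\ln(1/\delta)$. For every $A$ there is a $(2\hat\epsilon+\gamma,\delta)$-DP mechanism $M$ such that, for all $P$,*

$$
\mathrm{TV}\big(M(P^{\lceil(1+\gamma)n\rceil}),A(P^n)\big)\le\delta+n\,\delta^{-C}\,\bar\delta(P).
$$

The corollaries are proved in Appendix C.

**Remark 4.10 (Every DP lower bound yields an attack).** Suppose that $A$ solves a statistical task from $n$ samples with failure probability $f$. Suppose also that no $(\ln(1+e^{\hat\epsilon})+\gamma,\delta)$-DP algorithm solves it from $\lceil(2+\gamma)n\rceil$ samples with failure probability $f+2\delta$. Under the conditions of Corollary 4.7, some distribution of the task then admits an attack on $A$ with

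$$\mathrm{TPR}>e^{\hat\epsilon}\,\mathrm{FPR}+\delta^{C+1}/n.$$

This holds however the DP lower bound was proved.

## 5. Evaluation

We evaluate Theorem 4.6 against lower bounds. Proofs are in Appendices D to F.

### 5.1 Privacy Budget

For small $\hat\epsilon$ and negligible slack, the theorem gives $\epsilon\approx2p\hat\epsilon$. Subsampling an algorithm that is already $\hat\epsilon$-DP gives about $p\hat\epsilon$ (Balle et al., 2018). The extra factor of two is necessary, even for a mechanism that only has to solve the same task.

**Proposition 5.1 (Small budgets).** *Let $0<\hat\epsilon<1/9$, $p\in(0,1)$ and $\epsilon<2p\hat\epsilon(1-3\sqrt{\hat\epsilon})$. There is $\delta_0>0$ such that the following holds for all large $n$, with $N=\lfloor n/p\rfloor$ and any pool size $n+n^{2/3}\le\ell\le N$. There are distributions $P_1,\dots,P_K$ and an algorithm $A$ such that:*

1. *$\hat\delta(P_j)\le2e^{-\sqrt n}$ at budget $\hat\epsilon$, for every $j$;*
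2. *$\Pr[A(P_j^n)=j]\ge1/8$ for every $j$;*
3. *every $(\epsilon,\delta_0)$-DP mechanism has $\Pr[M(P_j^N)=j]\le1/100$ for some $j$.*

**Proposition 5.2 (Large budgets).** *Let $p=n/N$ and $\epsilon<\ln(1-p+pe^{\hat\epsilon})$. There are $\delta_0=\delta_0(\epsilon,\hat\epsilon,p)>0$ and an algorithm $A$ with the following property. Every $(\epsilon,\delta_0)$-DP mechanism has $\mathrm{TV}(M(D),g_D)>\delta_0$ on some dataset of size $N$ whose audit error at budget $\hat\epsilon$ is zero.*

Thus, as $\gamma\to0$, the best possible budget in Corollary 4.7 lies between

$$\max\big\{\hat\epsilon(1-3\sqrt{\hat\epsilon}),\ \hat\epsilon-\ln2\big\}\quad\text{and}\quad\hat\epsilon.$$

### 5.2 Audit Error and Extra Records

**Proposition 5.3.** *Let $n\ge2$, $\ell=2n$, $\hat\epsilon>0$ and $\epsilon>10\delta$. Put*

$$
c_0=1+\Big\lceil\log_{3/2}\frac1{1-e^{-\hat\epsilon}}\Big\rceil,\qquad t=\Big\lfloor\frac{1}{c_0\epsilon}\ln\frac{\epsilon}{10\delta}\Big\rfloor,
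$$

*and suppose that $c_0t\le N$ and $c_0\pi_t\le1/4$. There is an algorithm $A$ such that every $(\epsilon,\delta)$-DP mechanism has $\mathrm{TV}(M(D),g_D)\ge1/8$ on some $D$ of size $N$ with $\hat\delta(D)\le2c_0\pi_t$.*

For fixed budgets and slack, both $k$ and $t$ are $\Theta(\ln(1/\delta))$. The factor $1/\pi_k$ in Theorem 4.6 is therefore necessary, up to a constant factor in $k$. In particular, the polynomial factor in $1/\delta$ cannot be removed from Corollary 4.7.

### 5.3 Adversary Knowledge

The LiRA experiments of Dong et al. give the adversary the pool. Their stated threat model gives it only the data distribution. No analogue of Theorem 4.6 holds for that weaker adversary, as a parity example in the spirit of noiseless privacy (Bhaskar et al., 2011) shows.

**Proposition 5.4.** *Fix $N$, $\epsilon$ and $\delta\le1/(10N(1+e^\epsilon))$. There are a family of distributions and an algorithm $A$ on two records whose output is independent of each single record under every distribution in the family. Yet every $(\epsilon,\delta)$-DP mechanism has $\mathrm{TV}(M(P^N),A(P^2))\ge4/5$ for some $P$ in the family.*

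## 6. Discussion and Conclusion

Comparing $\hat\epsilon$ with $\epsilon$ is meaningful when $\hat\epsilon$ describes the optimal attack at very small error. In that case the comparison cannot show an inherent advantage of condensation over DP. If a condenser outperforms the known DP generators, then either a stronger attack exists or an equally accurate DP generator exists at essentially the same budget.

The result has three limits. First, it does not make $A$ itself private, and $M$ is defined through exact output probabilities of $A$, so it is not efficient. Second, its hypothesis concerns all attacks at error rates that a few hundred shadow models cannot certify. It therefore does not validate the budgets reported by Dong et al. Third, we have not determined the optimal budget exactly for intermediate $\hat\epsilon$.

An efficient version of the mechanism for a specific condenser, such as distribution matching, is a natural next step.

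## A. Proof of Proposition 4.4

Define the nonnegative convex function

$$\psi(u,v)=(u-e^{\hat\epsilon_+}v)_++(v-e^{\hat\epsilon_-}u)_+,$$

omitting the second term if $\hat\epsilon_-=\infty$. In the audit, the target $x$ is uniform in $U$ whether it is a member or not. The output then has distribution $g_U^x$ or $g_{U-x}$, respectively. Optimizing each attack pointwise gives

$$
\hat\delta(D)=\sum_y\mathbb E_{U,x}\,\psi\big(g_U^x(y),g_{U-x}(y)\big),\tag{4}
$$

where $U$ is a uniform $\ell$-subset of $D$ and $x$ is uniform in $U$.

Fix an output $y$ that is not regular. Choose a pair $z\in V$ violating (3), with $|V|$ as large as possible. Every deletion on a path from $D$ down to $V$ satisfies (3), so

$$
g_V(y)\ge b^{-k}g_D(y).\tag{5}
$$

Put $u=g_V^z(y)$, $v=g_{V-z}(y)$ and $q=n/|V|\le p$. By (1), $g_V(y)=qu+(1-q)v$. There are two cases.

- **$g_V(y)>bv$.** Since $b\ge1-q+qe^{\hat\epsilon_++\lambda}$, we have $u>e^{\hat\epsilon_++\lambda}v$. Hence $\psi(u,v)\ge(1-e^{-\lambda})u$ and $u\ge g_V(y)$.
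- **$g_V(y)<av$.** Since $a\le1-q+qe^{-\hat\epsilon_--\lambda}$, we have $u<e^{-\hat\epsilon_--\lambda}v$, which forces $\hat\epsilon_-<\infty$. Hence $\psi(u,v)\ge(1-e^{-\lambda})v$ and $v\ge g_V(y)$.

In both cases,

$$
\psi(u,v)\ge(1-e^{-\lambda})\,g_V(y).\tag{6}
$$

The event $\{U\subseteq V,\ x=z\}$ has probability $\pi_{N-|V|}/|V|\ge\pi_k/N$. Conditioned on it, $U-z$ is a uniform $(\ell-1)$-subset of $V-z$. The conditional means of $g_U^z(y)$ and $g_{U-z}(y)$ are therefore $u$ and $v$.

By Jensen's inequality, (5) and (6), the term of $y$ in (4) is at least

$$
\frac{\pi_k}N\,\psi(u,v)\ge\frac{\pi_k(1-e^{-\lambda})}{Nb^k}\,g_D(y).
$$

Summing over the outputs that are not regular proves the claim. ∎

## B. Proof of Proposition 4.5

In this appendix, $W$ and $W_0$ denote datasets of size $N$. Put $\beta'(W)=(1-p)^{-k}\beta(W)$, and call $W$ *certified* if $\beta'(W)\le1/2$. Define

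$$
\underline g_W(y)=\begin{cases}g_W(y)&y\text{ regular at }W,\\0&\text{otherwise,}\end{cases}
\qquad
\overline g_W(y)=\begin{cases}g_W(y)&y\text{ regular at }W,\\(1-p)^{-k}g_W(y)&\text{otherwise.}\end{cases}
$$

Their total masses are $1-\beta(W)$ and $1-\beta(W)+\beta'(W)$. For certified $W$, the first is at least $1/2$ and the second is at most $3/2$.

**Step 1: comparing nearby datasets.** Suppose that $t=|W\setminus W_0|\le k$. We claim that

$$
\underline g_W\le b^t\,g_{W\cap W_0}\le(b/a)^t\,\overline g_{W_0}.\tag{7}
$$

The first inequality follows by applying (3) along $t$ deletions from $W$. If $y$ is regular at $W_0$, the second follows in the same way. Otherwise, (1) gives $g_{V-x}\le g_V/(1-p)$ at each deletion. Thus $g_{W\cap W_0}(y)\le\overline g_{W_0}(y)$, which suffices because $a\le1$.

For datasets of arbitrary sizes, define

$$w(D,D')=a^{|D'\setminus D|}\,b^{-|D\setminus D'|}.$$

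Since $a\le1\le b$,

$$
w(D,D')\,w(D',D'')\le w(D,D''),\qquad w(D,D')\,w(D',D)=e^{-\epsilon_0d(D,D')}.\tag{8}
$$

Suppose that $W$ and $W_0$ are both within distance $k$ of $D$. Then $t=d(W,W_0)/2\le k$ and $w(W,W_0)=(a/b)^t$. So (7) and (8) give

$$
w(W,D)\,\underline g_W\le\frac{\overline g_{W_0}}{w(D,W_0)}.\tag{9}
$$

**Step 2: the mechanism.** Let $d_0(D)$ be the distance from $D$ to the nearest certified dataset, or $\infty$ if there is none. When $d_0(D)<r$, define

$$
m_D(y)=\sup\Big\{e^{-\lambda d(W,D)}\,w(W,D)\,\underline g_W(y):\ W\text{ certified},\ d(W,D)\le k\Big\}.
$$

Let $Z_D=\sum_ym_D(y)$, and let $W_0$ be a nearest certified dataset. By (9), $Z_D$ is finite. Taking $W=W_0$ gives

$$
Z_D\ge\tfrac12\,e^{-\lambda d_0(D)}\,w(W_0,D)>0.\tag{10}
$$

Put $Q_D=m_D/Z_D$. Define $\sigma(j)=1/(1+e^{\lambda(j-r/2)})$ for $j<r$, and $\sigma(j)=0$ for $j\ge r$.

With probability $\sigma(d_0(D))$, the mechanism outputs a sample from $Q_D$. Otherwise it outputs $\bot$. The choice of $r$ gives $\sigma(r-1)\le\delta$ and $1-\sigma(0)\le\delta$.

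**Step 3: privacy.** Let $D'=D+x$, so that $|d_0(D)-d_0(D')|\le1$. If either distance is at least $r$, both datasets yield $\bot$ with probability at least $1-\delta$, and the DP inequalities hold. Assume that both distances are below $r$.

Define $m_D^\circ$ and $m_{D'}^\circ$ by restricting the suprema to certified datasets within distance $k$ of *both* $D$ and $D'$. A dataset $W$ dropped from the supremum for $D$ has $d(W,D)=k$. By (9),

$$
0\le m_D-m_D^\circ\le\frac{e^{-\lambda k}\,\overline g_{W_0}}{w(D,W_0)}.
$$

Together with (8), (10) and the choice of $k$, this gives

$$
\frac{\sum_y(m_D(y)-m_D^\circ(y))}{Z_D}\le3e^{-\lambda k+(\epsilon_0+\lambda)r}\le3e^{-\lambda r}\le3\delta^2\le\frac\delta2 .
$$

Let $Q_D^\circ$ be the normalization of $m_D^\circ$. It follows that, for every event $E$,

$$
(1-\delta/2)\,Q_D^\circ(E)\le Q_D(E)\le Q_D^\circ(E)+\delta/2.\tag{11}
$$

The same holds for $D'$.

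Adding $x$ multiplies each weight $e^{-\lambda d(W,D)}w(W,D)$ by either $ae^{-\lambda}$ or $be^\lambda$. The restricted suprema range over the same datasets, so

$$ae^{-\lambda}\,m_D^\circ\le m_{D'}^\circ\le be^{\lambda}\,m_D^\circ.$$

The total masses satisfy the same inequalities. Hence $Q_D^\circ$ and $Q_{D'}^\circ$ agree pointwise within a factor $e^{\epsilon_0+2\lambda}$. By (11),

$$
Q_D(E)\le(1-\delta/2)\,Q_D^\circ(E)+\delta\le e^{\epsilon_0+2\lambda}\,Q_{D'}(E)+\delta,
$$

and likewise with $D$ and $D'$ exchanged.

Finally, $\sigma$ and $1-\sigma$ change by a factor of at most $e^\lambda$ between consecutive arguments below $r$. Thus $M$ is $(\epsilon_0+3\lambda,\delta)$-DP.

**Step 4: accuracy.** Let $|D|=N$, and write $\beta=\beta(D)$ and $\beta'=\beta'(D)$. If $D$ is not certified, then $2\beta'>1$ and the bound is trivial.

Otherwise take $W_0=D$ in (9) to get $\underline g_D\le m_D\le\overline g_D$. Both $Q_D$ and $g_D$ then dominate $\underline g_D/(1-\beta+\beta')$, whose mass is at least $1-\beta'$. Hence $\mathrm{TV}(Q_D,g_D)\le\beta'$. The output $\bot$ adds at most $\delta$. ∎

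## C. Proofs of Corollaries 4.7 to 4.9

**Corollary 4.7.** Take $\ell=2n$, $p=1/2$ and $\lambda=\gamma/4$. Then $\epsilon_0=\hat\epsilon+\lambda$. In the one-sided case,

$$\epsilon_0=\ln(1+e^{\hat\epsilon+\lambda})\le\ln(1+e^{\hat\epsilon})+\lambda.$$

In both cases $k=O(\ln(1/\delta))$, with constants depending on $\hat\epsilon$ and $\gamma$. Assumption 4.2 holds once $\gamma n\ge k$. By (2), $\Lambda\le ne^{O(k)}\le n\delta^{-C}$. ∎

**Corollary 4.8.** Take $\ell=2n$, $N=3n$, $p=1/2$ and

$$
\lambda=\hat\epsilon=\max\Big\{1,\ 2\rho+\frac{2\ln(20n\delta^{-41})}{\alpha-1}\Big\}.
$$

Then $\epsilon_0=2\hat\epsilon$, the DP budget is $5\hat\epsilon$, and $k=4r\le8\ln(1/\delta)/\hat\epsilon+16\le n$. By (2),

$$
\Lambda\le10n\big(3e(1+e^{2\hat\epsilon})\big)^k\le10n\,e^{5\hat\epsilon k}\le10n\,\delta^{-40}e^{80\hat\epsilon}.
$$

Markov's inequality for the $(\alpha-1)$-th power of the likelihood ratio gives $\hat\delta(P)\le2e^{-(\alpha-1)(\hat\epsilon-\rho)}$. Since $80\le(\alpha-1)/2$,

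$$\Lambda\hat\delta(P)\le20n\,\delta^{-40}e^{-(\alpha-1)(\hat\epsilon/2-\rho)}\le\delta.\qquad∎$$

**Corollary 4.9.** Take $\ell=n+1$. Let $x'$ be uniform in $U-x$, and put $R=U-x-x'$. Then $g_U^x$ is the average of the distributions of $A(R+x)$, and $g_{U-x}$ is the distribution of $A(R+x')$. Convexity of $\psi$ gives $\hat\delta(P)\le2\bar\delta(P)$.

Now take $p=1/(1+\gamma/2)$, $\lambda=\gamma/5$ and $N=\lceil(1+\gamma)n\rceil$. Then $\epsilon_0\le2\hat\epsilon+2\lambda$. Assumption 4.2 holds once $\gamma n/2\ge k$, and (2) again gives $\Lambda\le ne^{O(k)}$. ∎

## D. Proofs of Propositions 5.1 and 5.2

In Appendices D and E, the record $0$ is called *blank*.

### D.1 Small budgets

Put $\xi=3\sqrt{\hat\epsilon}$, and choose $\epsilon_1\in(0,\hat\epsilon)$ with $\epsilon<2p\epsilon_1(1-\xi)$. Let $h$ be a large integer, and set

$$\mu=\frac h{1-\xi},\qquad K=\lceil e^{2\epsilon_1h}\rceil.$$

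We fix $h$ first, then $\delta_0$, and then let $n$ grow. Let $P_0$ give mass $\mu/n$ to each type $1,\dots,K$ and the remaining mass to the blank. Let $P_j$ be $P_0$ conditioned on not drawing $j$. The task is to name the missing type.

**The algorithm.** If every type occurs in the input, $A$ outputs $0$. Otherwise, let $c_i$ be the count of type $i$, and put

$$u_i=(h-c_i)_+,\qquad s_j=h+u_j-\sum_{i\ne j}u_i.$$

The algorithm outputs each $j\in[K]$ with probability $e^{\epsilon_1s_j}/(6K)$, and outputs $0$ otherwise.

We check that this is well defined. Every score is at most $2h$. If type $i_0$ is absent, then for $j\ne i_0$ we have $s_j=u_j-\sum_{i\ne i_0,j}u_i$, which is positive for at most one such $j$. Thus $\sum_je^{\epsilon_1s_j}\le3K$, and the total probability $S$ of nonzero outputs is at most $1/2$.

**Accuracy.** Under $P_j$, the Chernoff bound shows that some other type occurs fewer than $h$ times with probability at most $Ke^{-\xi^2\mu/2}$. This tends to zero as $h$ grows, because $\xi^2/2>2\epsilon_1$. Outside this event, $s_j=2h$. The success probability therefore tends to $1/6$, which proves item 2.

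**Audit error.** Consider inputs that lack type $j$. Exchanging a blank with another record changes each score by at most one. It therefore changes the probability of each nonzero output by a factor of at most $e^{\epsilon_1}$. The same is true of the output $0$, since $S\le1/2$ and $S'\ge e^{-\epsilon_1}S$ imply

$$1-S'\le(2-e^{-\epsilon_1})(1-S)\le e^{\epsilon_1}(1-S).$$

An arbitrary replacement changes probabilities by a factor of at most $e^{2\epsilon_1}$.

The number of non-blank records in $U\sim P_j^\ell$ is binomial with bounded mean. For large $n$, it exceeds $\sqrt n$ with probability at most $e^{-\sqrt n}$. Suppose that it does not.

Fix $x\in U$. Let $R$ be a uniform $(n-1)$-subset of $U-x$, and let $x'$ be uniform among the remaining $\ell-n$ records of $U-x$. Then $A(R+x)\sim g_U^x$ and $A(R+x')\sim g_{U-x}$. Given $R$, the record $x'$ is non-blank with probability at most $\zeta=n^{-1/6}$. Hence

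$$
(1-\zeta)e^{-\epsilon_1}g_U^x\le g_{U-x}\le(e^{\epsilon_1}+\zeta e^{2\epsilon_1})\,g_U^x .
$$

For large $n$, this gives $\hat\delta(U)=0$. Since $\hat\delta(U)\le2$ always, item 1 follows.

**DP lower bound.** Put $c=\lfloor\mu/p\rfloor$. As $n$ grows, the probability that a sample from $P_0^{N+c}$ has exactly $c$ copies of $j$ tends to

$$\Pr[\mathrm{Poisson}(\mu/p)=c]=\Theta(h^{-1/2}).$$

It is therefore at least $1/h$ for large $h$ and $n$. Conditioned on this event, the sample is distributed as $D_j+c\{j\}$, where $D_j\sim P_j^N$. Summing the probabilities of the outputs $j$ under $P_0^{N+c}$ gives

$$\sum_j\Pr[M(D_j+c\{j\})=j]\le h.$$

By group privacy,

$$
\frac1K\sum_j\Pr[M(D_j)=j]\le e^{c\epsilon}\Big(\frac hK+c\,\delta_0\Big).
$$

Since $\epsilon/(p(1-\xi))<2\epsilon_1$, the term $he^{c\epsilon}/K$ tends to zero as $h$ grows. Choosing $h$ large and then $\delta_0$ small proves item 3. ∎

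### D.2 Large budgets

For $j\in[K]$, let $D_j$ consist of $N-1$ blanks and the record $j$. If $j$ is the only non-blank record in its input, $A$ outputs an element of $[K]$ by randomized response, with weight $e^{\hat\epsilon}$ on $j$ and weight $1$ on every other element. On all other inputs it outputs a uniform element.

These two distributions agree pointwise within a factor $e^{\hat\epsilon}$, and so do any two mixtures of them. Hence $\hat\delta(D_j)=0$.

Suppose that an $(\epsilon,\delta_0)$-DP mechanism has error at most $\delta_0$ on every $D_j$. Comparing each $D_j$ with the dataset of $N-1$ blanks gives

$$
1-p+p\,\frac{Ke^{\hat\epsilon}}{K-1+e^{\hat\epsilon}}=\sum_jg_{D_j}(j)\le e^\epsilon+2K\delta_0 .
$$

This is false when $K$ is large and $\delta_0$ is then chosen small. ∎

## E. Proof of Proposition 5.3

Records are nonnegative integers. The algorithm $A$ outputs its largest record with probability $1/2$, and outputs $0$ otherwise. For $z\ge1$, let $D_z$ consist of $c_0t$ copies of $z$ and $N-c_0t$ blanks.

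**Audit error.** Divide the copies into $c_0$ groups of size $t$. A pool with fewer than $c_0$ copies misses an entire group, which has probability at most $c_0\pi_t$.

Consider a pool with at least $c_0$ copies, and condition on the membership status of any target. The selected records form a uniform subset of the other records, of density at least $(n-1)/(2n-1)\ge1/3$. So $T$ contains no copy with probability at most

$$\theta=(2/3)^{c_0-1}\le1-e^{-\hat\epsilon}.$$

The output $z$ then has probability in $[(1-\theta)/2,1/2]$, and the output $0$ has probability in $[1/2,(1+\theta)/2]$. Such a pool has audit error zero. Hence $\hat\delta(D_z)\le2c_0\pi_t$.

**DP lower bound.** A uniform $n$-subset of $D_z$ misses every copy with probability at most $c_0\pi_t+2^{-c_0}\le1/2$. Thus $g_{D_z}(z)\ge1/4$.

Let $D_0$ consist of $N-c_0t$ blanks. By group privacy,

$$
\Pr[M(D_z)=z]\le e^{c_0t\epsilon}\Pr[M(D_0)=z]+\frac{\delta\,e^{c_0t\epsilon}}{\epsilon}.
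$$

The second term is at most $1/10$, and the first tends to zero as $z\to\infty$. For some $z$, the total variation distance is therefore at least $1/8$. ∎

## F. Proof of Proposition 5.4

For each $h$-dimensional subspace $H\subset\mathbb F_2^{2h}$, let $P_H$ be uniform on $H$. Let $A(x_1,x_2)=x_1+x_2$. Its output is independent of each single record, and it lies in $H\setminus\{0\}$ with probability $1-2^{-h}$.

Choose $H$ uniformly, draw $D=\{x_1,\dots,x_N\}\sim P_H^N$, and let $y\sim M(D)$. By symmetry, given $D$, each vector outside $\mathrm{span}(D)$ lies in $H$ with probability at most $2^{-h}$.

If $y$ is a nonzero vector in $\mathrm{span}(D)$, then $x_i\in\mathrm{span}(y,D-x_i)$ for some $i$. Suppose that $x_i$ is replaced by a fresh record in the input of $M$. Given $H$, it is then independent of this span, so the event has probability at most $2^{N-h}$. A replacement is two neighboring steps. Consequently,

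$$
\Pr[y\in H\setminus\{0\}]\le2^{-h}+N\big(e^{2\epsilon}2^{N-h}+(1+e^\epsilon)\delta\big).
$$

For large $h$, this is at most $0.15$. Some $H$ therefore gives total variation distance at least $4/5$. ∎
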